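# Gradient-Consistent Pseudoconvex Smoothing of Lipschitz Quasiconvex Functions and Its Optimal Gain

Claude

*Autonomous unpublished manuscript*

We prove that a locally Lipschitz function on $R^n$ has a pseudoconvex, gradient-consistent smoothing function if and only if it is quasiconvex. On a bounded convex body in a Hilbert space, the smoothing is given by one explicit formula and keeps the minimizers unchanged. At error $\mu$, the Lipschitz constant of its gradient, which we call the gain, is $O(\mu^{-1}\ln\mu^{-1})$, independently of the dimension. If gradients must be accurate at a radius that is a power of $\mu$, this order is optimal in the worst case, already for piecewise linear pseudoconvex functions of two variables. If no rate is imposed on the gradients, we find the exact threshold on convex bodies in $R^n$. Every gain $\beta(\mu)$ with $\mu\beta(\mu)\to\infty$ is attainable, while one planar quasiconvex function admits no other. As an application, a projection neural network with a Lipschitz right-hand side and a fixed smoothing parameter converges to an exact minimizer of any Lipschitz quasiconvex function on a convex body in $R^n$.

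## 1. Introduction

Li, Liu, and Zhu [1] optimize models of a fibreboard hot-pressing process with a recurrent neural network. Their design combines two ideas. Pseudoconvexity makes stationary points globally optimal, as in [2, 3], and smoothing turns a differential inclusion into a differential equation. The two meet in [1, Lemma 5], which asserts that the smoothed objective is pseudoconvex, gradient consistent, and nondecreasing and Lipschitz in the smoothing parameter $\mu$. That lemma cannot hold for all the objectives considered there (Section 3.1). It does raise a basic question: which nonsmooth functions have such a smoothing, and how large must its gain be? The gain governs the stiffness of the network and the step size of its discretization.

For convex functions the answer is classical. The Moreau envelope [4] and Nesterov's smoothing [5] have error $\mu$ and gain $O(1/\mu)$, and optimal smoothings of sublinear functions are characterized in [6]. For nonconvex functions there are convolution methods [7, 8] and the Lasry–Lions regularization [9], but they do not preserve quasiconvexity in general. The Moreau envelope is known to preserve a different generalized convexity, weak quasar-convexity [10].

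For quasiconvex functions, the earlier results known to us control values or level sets. Kannai [11] and Mas-Colell [12] approximate convex preferences by concavifiable or smooth ones. Daniilidis and Salas [13] smooth the sublevel sets. Park and Kim [14] approximate Lipschitz quasiconvex functions uniformly by quasiconvex networks, and they approximate gradients under additional convex structure. Our first construction takes from [11, 12] the idea of approximating by a transform of a convex function, and the resulting functions are $r$-convex in the sense of Avriel [15].

This paper is organized as follows. Section 2 collects definitions, and Section 3 sets up the problem. Section 4.1 constructs a smoothing with the three properties asserted in [1, Lemma 5] for every Lipschitz quasiconvex function on a bounded convex body, with gradient consistency at interior points. Section 4.2 proves that the logarithm in its gain is necessary when consistency holds at a power rate. Section 4.3 uses a second construction to determine the attainable gains when no rate is required. Section 5 applies the first construction to neural networks.

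*Notations.* $\mathcal H$ is a real Hilbert space, and $B(x,\delta)$ is an open ball. We write $c_+=\max\{c,0\}$ and $c_-=\max\{-c,0\}$. A convex body is a closed bounded convex set with nonempty interior. The *gain* of a differentiable function is the Lipschitz constant of its gradient on the set under consideration.

## 2. Preliminaries

*2.1. Smoothing Approximation.* Let $\partial f$ denote the Clarke subdifferential [16].

**Definition 1** (compare [8]). A family $\tilde f(\cdot,\mu)$ of continuously differentiable functions is a *smoothing function* of $f$ if $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$. In $R^n$, it is *gradient consistent* if, at every interior point $x$ of the domain,
$$\operatorname{dist}(\nabla_z\tilde f(z,\mu),\partial f(x))\to0\quad\text{as } z\to x,\ \mu\downarrow0 .$$

To quantify consistency we use the Goldstein subdifferential $\partial_\delta f(x)$ [17], the closed convex hull of the sets $\partial f(y)$ with $y\in B(x,\delta)$. For a unit vector $v$, put
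$$c(x,v)=\sup\{\langle\xi,v\rangle:\xi\in\partial_\delta f(x)\}.$$
By separation,
$$\operatorname{dist}(p,\partial_\delta f(x))=\sup_{\|v\|=1}\big(\langle p,v\rangle-c(x,v)\big)_+ .\tag{1}$$
Lebourg's mean value theorem [16] gives
$$f(y+hv)\le f(y)+c(x,v)h\qquad\text{if } h\ge0 \text{ and } y,\,y+hv\in B(x,\delta).\tag{2}$$
In $R^n$, the map $\partial f$ is upper semicontinuous with convex values. Hence gradient consistency follows if $\operatorname{dist}(\nabla_z\tilde f(z,\mu),\partial_{\delta(\mu)}f(z))\to0$ locally uniformly for some $\delta(\mu)\to0$.

*2.2. Pseudoconvex Function.*

**Definition 2** (see [18]). A function is *quasiconvex* if its sublevel sets are convex. A locally Lipschitz function $g$ is *pseudoconvex* if $g(y)<g(x)$ implies $\langle\xi,y-x\rangle<0$ for all $\xi\in\partial g(x)$.

Pseudoconvex functions are quasiconvex. If $G>0$ is convex and continuously differentiable, then $\ln G$ is pseudoconvex. If $g$ is quasiconvex and $p_1$ lies on the segment $[p_0,p_2]$, then
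$$g(p_1)>g(p_0)\ \Longrightarrow\ g(p_2)\ge g(p_1).\tag{3}$$

*2.3. Projection Operator.* Let $K$ be nonempty, closed, and convex. The function $\frac12\operatorname{dist}^2(\cdot,K)$ is convex, and its gradient $x-P_Kx$ is 1-Lipschitz. Moreover,
$$\langle x-P_Kx,\;u-P_Kx\rangle\le0\quad\text{for all }u\in K.\tag{4}$$

## 3. The Smoothing Problem

*3.1. A Necessary Condition.* A pointwise limit of quasiconvex functions is quasiconvex. So only quasiconvex functions can have a pseudoconvex smoothing.

The objectives in [1] are sums of a pseudoconvex and a convex function, and such a sum can fail this test. For example, $-e^{-(x-3)^2}+|x|/10$ is negative at $0$ and $3$ but positive at $1$. We shall see that this is the only obstruction.

*3.2. General Model.* Unless stated otherwise, $\Omega\subset\mathcal H$ is a convex body of diameter $D$. The function $f$ is quasiconvex and $L$-Lipschitz, with $L>0$, on a closed convex set $X\supseteq\Omega$. The choice $X=\Omega$ is allowed.

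Put $m=\min_\Omega f$, which is attained by weak compactness, and $M=\sup_\Omega f$. For $s\ge m$, let
$$K_s=\{y\in X:f(y)\le s\},\qquad d_s(x)=\operatorname{dist}(x,K_s),\qquad P_s=P_{K_s}.$$
By (4), $\|P_sx-P_{s'}x\|^2\le d_s(x)^2-d_{s'}(x)^2$ for $s<s'$. Thus $s\mapsto P_sx$ is continuous off a countable set, and the integrals below can be differentiated under the integral sign.

**Lemma 3.** *Let $L=1$, $x,y\in\Omega$, and $s\ge m$. Then*
$$(f(x)-s)_+\le d_s(x)\le D,\qquad d_{s+\|x-y\|}(y)\le d_s(x).$$

*Proof.* The first two bounds hold because $f$ is 1-Lipschitz and $K_s$ meets $\Omega$. Let $h=\|x-y\|$, so that $\|y-P_sx\|\le d_s(x)+h$. Moving from $P_sx$ toward $y$ by the distance $\min\{h,\|y-P_sx\|\}$ gives a point of $K_{s+h}$ within $d_s(x)$ of $y$. □

The next lemma is the source of gradient consistency in both constructions. It converts a translation in space into a shift of levels.

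**Lemma 4.** *Let $L=1$, $\nu>0$, $B(x,\delta)\subseteq\Omega$, $\|v\|=1$, and $c=c(x,v)$. Suppose that $s_0\ge m$, $0\le r\le\delta/2$, and $d_s(x)\le r$ for all $s>s_0$. Then the function $I(y)=\int_{s_0}^\infty e^{s/\nu}d_s(y)^2\,ds$ on $\Omega$ satisfies*
$$\langle\nabla I(x),v\rangle\le\frac c\nu I(x)+c_+e^{s_0/\nu}r^2 .$$

*Proof.* Let $0<h<\delta/2$ and $s>s_0+c_+h$. Then $s-ch>s_0$, so $p=P_{s-ch}x$ and $p+hv$ lie in $B(x,\delta)$. By (2), $p+hv\in K_s$, and hence $d_s(x+hv)\le d_{s-ch}(x)$.

For $s_0<s\le s_0+c_+h$, we have $d_s(x+hv)\le r+h$. Since $|c|\le1$, integration gives
$$I(x+hv)\le e^{ch/\nu}I(x)+c_+h\,e^{(s_0+h)/\nu}(r+h)^2 .$$
Subtract $I(x)$, divide by $h$, and let $h\downarrow0$. □

*3.3. Test Functions.* The lower bounds use the 1-Lipschitz functions
$$f_\kappa(x,y)=\max\{x,\min\{y,y/\kappa\}\},\qquad 1\le\kappa\le\infty,\tag{5}$$
on $R^2$. Each is a maximum of nondecreasing functions of single coordinates, so it is quasiconvex.

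For $\kappa<\infty$ it is pseudoconvex. Indeed, every $\xi\in\partial f_\kappa(p)$ is a convex combination of positive multiples of the coordinate vectors whose terms are active at $p$. If $f_\kappa(q)<f_\kappa(p)$, then $q_i<p_i$ for each such coordinate, and so $\langle\xi,q-p\rangle<0$.

## 4. Main Results

*4.1. Proposed Smoothing Function.* For $\nu>0$, put $a=1+LD/\nu$ and define on $\mathcal H$
$$G_\nu(x)=a^2e^{m/\nu}+\frac{L^2}{2\nu^3}\int_m^Me^{s/\nu}d_s(x)^2\,ds,\qquad E_\nu=\nu\ln G_\nu .\tag{6}$$
We parametrize this family by its error, setting
$$\tilde f(x,\mu)=E_\nu(x)+3\nu,\qquad \mu=\int_0^\nu\Big(3+4\ln\big(1+LD/t\big)\Big)dt .\tag{7}$$
The map $\nu\mapsto\mu$ is an increasing bijection of $(0,\infty)$. Since $\int_0^\nu\ln(1+LD/t)\,dt=\nu\ln a+LD\ln(1+\nu/(LD))$, we have
$$\nu(3+4\ln a)\le\mu\le\nu(7+4\ln a).\tag{8}$$

**Theorem 5.** *In the setting of Section 3.2, the following hold for every $\mu>0$.*

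*(i) $\tilde f(\cdot,\mu)$ is continuously differentiable and pseudoconvex on $\mathcal H$. It has the same minimizers over $\Omega$ as $f$.*

*(ii) On $\Omega$, $f\le\tilde f(\cdot,\mu)\le f+\mu$ and $0\le\partial_\mu\tilde f\le1$.*

*(iii) On $\Omega$, $\tilde f(\cdot,\mu)$ is $L$-Lipschitz, and its gain is at most*
$$\frac{2L^2}{\nu}\le\frac{L^2}{\mu}\Big(46+16\ln\Big(1+\frac{LD}\mu\Big)\Big).$$

*(iv) Whenever $B(x,\delta)\subseteq\Omega$,*
$$\operatorname{dist}\big(\nabla_x\tilde f(x,\mu),\partial_\delta f(x)\big)\le2\mu/\delta .$$

*Proof.* Dividing $f$, $\nu$, and $\mu$ by $L$, we may assume $L=1$. We drop the subscript $\nu$.

(i) The function $G$ is positive and convex, with Lipschitz gradient
$$\nabla G(x)=\nu^{-3}\int_m^Me^{s/\nu}(x-P_sx)\,ds.\tag{9}$$
Hence $E$ is pseudoconvex. For $x\in\Omega$, the integral in (6) vanishes exactly when $f(x)=m$.

(ii) Fix $x\in\Omega$ and put $u=(f(x)-m)/\nu\le D/\nu$. Then $E(x)=f(x)+\nu\ln J$, where
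$$J=a^2e^{-u}+\frac1{2\nu^2}\int_0^ue^{-\tau}d_{f(x)-\nu\tau}(x)^2\,d\tau .\tag{10}$$
By Lemma 3, the distance in (10) lies between $\nu\tau$ and $D$. The upper bound gives $J\le a^2$. The lower bound, together with $a\ge1+u$, gives
$$J\ge a^2e^{-u}+1-e^{-u}(1+u+u^2/2)\ge1 .$$
Therefore
$$f\le E\le f+2\nu\ln a\quad\text{on }\Omega,\tag{11}$$
and the error bound follows from (8).

After division by $J$, the right side of (10) is the total mass of a probability measure in $\tau\in[0,u]$, whose first term is an atom at $u$. Let $\bar\tau\ge0$ be its mean. Differentiating $J=e^{-f(x)/\nu}G(x)$ in $\nu$ by means of (6) gives
$$\bar\tau-3\le\nu\,\partial_\nu J/J\le\bar\tau.$$
Jensen's inequality gives
$$Je^{\bar\tau/2}\le a^2e^{-u/2}+(D/\nu)^2(1-e^{-u/2})\le a^2 .$$
As $\ln J\ge0$, it follows that $-3\le\partial_\nu E=\ln J+\nu\,\partial_\nu J/J\le4\ln a$. By (7), this means $0\le\partial_\mu\tilde f\le1$.

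(iii) Let $x,y\in\Omega$ and $h=\|x-y\|$. On $\Omega$, the upper limit in (6) can be replaced by $\infty$. Split the integral for $G(y)$ at $m+h$ and apply Lemma 3:
$$G(y)\le a^2e^{m/\nu}+\frac{D^2}{2\nu^2}e^{m/\nu}(e^{h/\nu}-1)+e^{h/\nu}\big(G(x)-a^2e^{m/\nu}\big)\le e^{h/\nu}G(x).$$
Thus $E$ is 1-Lipschitz on $\Omega$. Since $\Omega$ is the closure of its interior, $\|\nabla E\|\le1$ there.

Suppose that $G(x)\ge G(y)$. In (9), only levels $s\le\max\{f(x),f(y)\}$ contribute at $x$ or $y$. By (11), this gives $\|\nabla G(x)-\nabla G(y)\|\le\nu^{-2}G(x)h$. Now
$$\nabla E(x)-\nabla E(y)=\nu\,\frac{\nabla G(x)-\nabla G(y)}{G(x)}-\Big(1-\frac{G(y)}{G(x)}\Big)\nabla E(y),$$
and each term has norm at most $h/\nu$. So the gain is at most $2/\nu$.

Put $b=7+4\ln a$ and $\lambda=\ln(1+D/\mu)$. By (8), $\mu/\nu\le b$, so $a\le be^\lambda$ and $b\le7+4\lambda+4\ln b$. Since $4\ln b\le b/2+4.5$, we obtain $b\le23+8\lambda$. This proves (iii).

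(iv) Fix a unit vector $v$, and put $c=c(x,v)$, $r=\delta/2$, and
$$s_0=\inf\{s\ge m:d_s(x)\le r\}.$$
Write $G=G_1+G_2$, where $G_2$ is the contribution of the levels $s>s_0$ to (6). For $m\le s<s_0$ we have $r<d_s(x)\le D$. Hence, at the point $x$,
$$\frac{r^2}{2\nu^2}e^{s_0/\nu}\le G_1\le a^2e^{s_0/\nu},\qquad\|\nabla G_1\|\le\frac2rG_1 .\tag{12}$$
Lemma 4 and (12) give $\nu\langle\nabla G_2,v\rangle\le cG_2+c_+G_1$. Consequently,
$$\langle\nabla E(x),v\rangle\le c+c_-\frac{G_1}{G}+\frac{2\nu}r .\tag{13}$$

If $c<0$, then (2) gives $f(x+rv)\le f(x)-c_-r$, so $s_0\le f(x)-c_-r$. Put $z=c_-r/\nu$. By (11) and (12),
$$c_-\frac{G_1}G\le\frac\nu r\,z\min\{1,a^2e^{-z}\}\le\frac\nu r(1+2\ln a).$$
In all cases, (13) is therefore at most $c+\nu(6+4\ln a)/\delta\le c+2\mu/\delta$. Now apply (1). □

**Corollary 6.** *A locally Lipschitz function $f:R^n\to R$ has a gradient-consistent smoothing function that is pseudoconvex on $R^n$ for every $\mu>0$ if and only if $f$ is quasiconvex.*

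*Proof.* Necessity was shown in Section 3.1. For sufficiency, apply Theorem 5 at each $\mu$ with $X=\Omega$ equal to the closed ball of radius $1/\mu$ about the origin. The bounds in (ii) and (iv) do not involve $L$ or $D$. Taking $\delta=\sqrt\mu$ in (iv) gives gradient consistency. □

*4.2. Lower Bound on the Gain.* We next show that the logarithm in Theorem 5 is forced. It is enough that one partial derivative be roughly correct on one short segment.

**Theorem 7.** *Let $0<4\mu\le\rho\le R/2$ and $1\le\kappa\le\infty$. Let $g$ be quasiconvex on $[-R,R]^2$ with finite gain $\beta$, and suppose that*
$$|g-f_\kappa|\le\mu,\qquad|\partial_xg(x,-\rho)-1|\le\tfrac12\ \text{ for }|x|\le4\mu.\tag{14}$$
*Then*
$$\beta\ge\frac1{2000\,\mu}\ln\frac{\min\{R,\kappa\mu\}}\rho .$$

*Proof.* Since $f_\kappa$ is positively homogeneous, we may rescale so that $\mu=1$. At $(0,-8)$, $(-4,-4)$, and $(-8,0)$, the values of $f_\kappa$ are $0$, $-4$, and $0$. The second difference of $g$ at these points is at least $4$ and at most $32\beta$. Hence $\beta\ge1/8$. Put
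$$w=\frac1{100\beta}\le0.08,\qquad N=\lceil6/w\rceil,\qquad Z=13^N\rho .$$
We claim that
$$\min\{R,\kappa\}<9Z/w.\tag{15}$$
This suffices, because $\ln(900\beta)+(600\beta+1)\ln13\le2000\beta$ for $\beta\ge1/8$.

Suppose that (15) fails. Define
$$u(x,z)=g(x,z-\rho),\qquad T(x)=u(x,0),\qquad q(x,z)=u(x,z)-T(x).$$
On $[-4,4]$ we have $|T(x)-x|\le1$ and $\frac12\le T'\le\frac32$. Also, $\partial_xq$ is $2\beta$-Lipschitz in $x$.

*Step 1: $q(x,z)\ge-w$ for $-3\le x\le4$ and $0\le z\le Z$.* The segment from $(x-3,-R/2)$ to $(x,z)$ crosses the line $z=0$ at a point $(x-\lambda,0)$ with
$$0\le\lambda\le6Z/R\le2w/3.$$
Since $-R/2-\rho\le-8$, we have $u(x-3,-R/2)\le x-2<T(x-\lambda)$. By (3), $u(x,z)\ge T(x-\lambda)\ge T(x)-w$.

*Step 2: $q(x_k,z_k)\ge w$ for $0\le k\le N$, where $x_k=-3+kw$ and $z_k=13^k\rho$.* For $k=0$, we have $g(-3,0)\ge-1$ and $T(-3)\le-2$, which proves the claim.

Whenever the claim holds for $k$, we have
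$$u(x_k,z_k)\ge T(x_k)+w>T(x_k+w/2).$$
By (3), it follows that, within the domain,
$$u\ge T(x_k)+w\quad\text{on the ray from }(x_k+w/2,0)\text{ through }(x_k,z_k),\text{ for }z\ge z_k.\tag{16}$$

Let $k<N$. The ray contains $(x_k-6w,z_{k+1})$, and $T(x_k)\ge T(x_k-6w)+3w$. Hence $q(x_k-6w,z_{k+1})\ge4w$. By Step 1, $q(x_k+8w,z_{k+1})\ge-w$. The midpoint of these two points is $(x_{k+1},z_{k+1})$, so
$$q(x_{k+1},z_{k+1})\ge\tfrac12(4w-w)-\beta(7w)^2\ge w .$$

*Step 3.* We have $3\le x_N<3+w$, so $T(x_N)+w>2$. For $k=N$, the ray in (16) reaches $x=0$ at
$$z^*=Z(1+2x_N/w)\le9Z/w\le\min\{R,\kappa\}.$$
Thus $u(0,z^*)>2$. But $f_\kappa(0,z^*-\rho)\le1$, which contradicts (14). □

**Corollary 8.** *Let $\Omega$ be the closed unit ball of $\mathcal H$, where $\dim\mathcal H\ge2$. Fix $\vartheta\in(0,1]$ and put $\delta=4\mu^\vartheta$. Let $\beta^*(\mu)$ be the infimum of all $\beta$ with the following property. For every 1-Lipschitz pseudoconvex $f$ on $\mathcal H$, there is a pseudoconvex $g$ on $\Omega$ with gain at most $\beta$ such that $|g-f|\le\mu$ and*
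$$\operatorname{dist}(\nabla g(x),\partial_\delta f(x))\le\tfrac12\quad\text{whenever }B(x,\delta)\subseteq\Omega .$$
*Then $\beta^*(\mu)\asymp\mu^{-1}\ln\mu^{-1}$ as $\mu\downarrow0$, with constants depending only on $\vartheta$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, take $f=f_\kappa$ in two orthonormal coordinates, with $\kappa=1/\mu$. Put $R=1/2$ and $\rho=4\mu+2\delta\le12\mu^\vartheta$. For $|x|\le4\mu$, the function $f$ equals the first coordinate on the ball of radius $\delta$ about $(x,-\rho)$. So for small $\mu$, the restriction of $g$ to $[-R,R]^2$ satisfies (14), and Theorem 7 applies. □

Theorem 7 also explains why local smoothing rules fail. Consider any rule for 1-Lipschitz functions on $R^2$ with fixed bounds on the error and gain. Suppose that it keeps the gradient at the center of every disc of a fixed radius on which the function is affine. Letting $R,\kappa\to\infty$ shows that the rule destroys the quasiconvexity of some pseudoconvex $f_\kappa$. Convolution with a smooth compactly supported density is such a rule.

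*4.3. The Threshold without a Rate.* The error in (11) contains a logarithm because distant sublevel sets are forgotten only exponentially fast. We now discard them completely at regularly spaced levels. At those levels we also flatten the approximant, but only where $\partial_\delta f$ nearly contains zero or near the boundary.

**Proposition 9.** *Let $\mathcal H=R^n$, $L=1$, $\delta>0$, and $0<\eta<1$. There are $C,\nu_0>0$, depending on $f,\Omega,\delta,\eta$, such that for every $\nu\in(0,\nu_0]$ some pseudoconvex $g$ on $\Omega$ has $|g-f|\le C\nu$, gain at most $C/\nu$, and*
$$\operatorname{dist}(\nabla g(x),\partial_\delta f(x))\le2\eta\quad\text{whenever }B(x,\delta)\subseteq\Omega .$$

*Proof.* Throughout, $\nu\le1$ is sufficiently small, and $C$ denotes constants independent of $\nu$, $t$, and $x$.

*Step 1: auxiliary functions.* Let $\mathcal R$ be the set of $x$ such that $B(x,\delta)\subseteq\Omega$ and $c(x,v)<-\eta$ for some unit vector $v$. Choose a smooth $\chi:R^n\to[0,1]$ that equals $1$ on $\mathcal R$ and vanishes at distance at least $\delta/2$ from $\mathcal R$. Moving along the direction $v$ and using (2), we see that
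$$\chi(x)>0,\quad 0\le f(x)-s<\eta\delta/2\quad\Longrightarrow\quad s\ge m,\quad d_s(x)\le(f(x)-s)/\eta.\tag{17}$$

Fix a nonincreasing $C^2$ function $\omega$ with $\omega(u)=1$ for $u\le-1$ and $\omega(u)=(u_-)^3$ for $u\ge-1/2$. Then $\omega'^2\le C\omega$. Put $\zeta=\eta/20$, and choose $\Lambda\ge8$ so large that
$$9e^{-\Lambda/4}\le\zeta,\qquad(1+\|\omega'\|_\infty)\,e^{-\Lambda/2}(3\Lambda+4)^2\eta^{-2}\le\zeta .\tag{18}$$

For $t\in R$, put $\theta=2\pi t/\Lambda$ and
$$W=1-\cos\theta+\nu^4+\chi(x)^8\le4,\qquad h=W^{-1/4}\sin\theta .$$
We have $\sin^2\theta\le2W$, $\cos\theta\ge1-W$, $\|\nabla_xW\|\le CW^{7/8}$, and $\|\nabla_x^2W\|\le CW^{3/4}$. Also,
$$\partial_\theta h=W^{-1/4}\cos\theta-\tfrac14W^{-5/4}\sin^2\theta .$$
Direct differentiation now gives
$$\begin{gathered}|h|\le2,\qquad\|\nabla_xh\|+\|\nabla_x^2h\|\le C,\qquad\tfrac12W^{-1/4}-3\le\partial_\theta h\le2W^{-1/4},\\ |\partial_\theta^2h|\le CW^{-3/4},\qquad\|\nabla_x\partial_\theta h\|\le CW^{-3/8}.\end{gathered}\tag{19}$$
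Fix $x_0\in\Omega$. By (19), there is $\alpha\in(0,\zeta/3]$, independent of $\nu$, for which
$$U(t,x)=2-\|x-x_0\|^2/D^2+\alpha h$$
is concave in $x$. On $\Omega$ we have $\frac12\le U\le3$.

*Step 2: definition of $g$.* From now on, lengths and values are measured in units of $\nu$. That is, we replace $\Omega$ and $f$ by $\Omega/\nu$ and $f(\nu\,\cdot)/\nu$, and we evaluate $\chi$, $W$, and $U$ at $\nu x$. Then $D$ and $\delta$ become $D/\nu$ and $\delta/\nu$, and $\|\nabla_xU\|\le C\nu\le\zeta$. We must bound the error and the gain by $C$.

For $s<m$, set $d_s\equiv D/\nu$. Let $[s]$ be the multiple of $\Lambda$ in $[s+2\Lambda,s+3\Lambda)$, and define
$$\Phi(t,x)=\frac12\int_{-\infty}^Me^{s-t}\,\omega(t-[s])\,d_s(x)^2\,ds,\qquad F=\Phi-U .\tag{20}$$
The factor $\omega(t-[s])$ equals $1$ for $s\ge t-\Lambda$ and $0$ for $s\le t-3\Lambda$. Let $\Psi$ and $\Xi$ be defined like $\Phi$, with $|\omega'|$ and $|\omega''|$, respectively, in place of $\omega$. By (19),
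$$S:=-\partial_tF=\Phi+\Psi+\partial_tU\ge\Phi-\zeta+\Psi+\frac{\pi\alpha}\Lambda W^{-1/4}.\tag{21}$$

Fix $x\in\Omega$. At any zero of $F(\cdot,x)$ we have $\frac12\le\Phi\le3$, and so $S\ge\frac14$. Hence there is at most one zero. At $t=f(x)+3\Lambda$, we have $\Phi=0$ and $F<0$. At $t=f(x)-4$, the levels $s\in[f(x)-2,f(x)-1]$ have $d_s(x)\ge1$, so $\Phi\ge e^2/2>3$ and $F>0$. Thus there is exactly one zero $t=g(x)$, and
$$f-4\le g\le f+3\Lambda .\tag{22}$$

By the implicit function theorem, $g$ is $C^1$ and $\nabla g=\nabla_xF/S$. If $g(y)<g(x)=t$, then $F(t,y)<0=F(t,x)$. Since $F(t,\cdot)$ is convex, $\langle\nabla g(x),y-x\rangle<0$. So $g$ is pseudoconvex.

*Step 3: the gain.* We estimate at a point $(t,x)$ with $t=g(x)$. By (22), only levels $s\le t+5$ contribute to (20) near this point. Hence $\nabla_xF$ is $C$-Lipschitz in $x$ there. The Cauchy–Schwarz inequality and $\omega'^2\le C\omega$ give
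$$\|\nabla_x\Phi\|+\|\nabla_x\Psi\|\le C\sqrt\Phi\le C.$$
By (21), $\Psi\le S$ and $W^{-1/4}\le CS$. Also, $|\partial_t^2\Phi|\le\Phi+2\Psi+\Xi$. Together with (19), these bounds yield
$$\|\nabla_xF\|\le C,\qquad\|\partial_t\nabla_xF\|=\|\nabla_xS\|\le CS^2,\qquad|\partial_tS|\le CS^3+\Xi .\tag{23}$$

We claim that $\Xi\le CS^3$. Note that $\Xi\le C\,d_{t-3\Lambda}(x)^2$, and let $\tau=\operatorname{dist}(t,\Lambda\mathbb Z)$.

*Case 1: $\chi(x)>0$.* By (17) and (22), $d_{t-3\Lambda}(x)\le(3\Lambda+4)/\eta$. So $\Xi\le C$.

*Case 2: $\chi(x)=0$ and $\tau<\nu^2$.* Here $W\le2\nu^4$, so $1/\nu\le CS$. Hence $\Xi\le CD^2/\nu^2\le CS^2$.

*Case 3: $\chi(x)=0$ and $\tau\ge\nu^2$.* Here $W\le2\tau^2$, so $1/\tau\le CS^2$. On $[-\frac12,0)$ we have $|\omega''(u)|=2|\omega'(u)|/|u|$, and elsewhere $|\omega''|\le C\omega$. Since $|t-[s]|\ge\tau$, it follows that $\Xi\le C\Phi+2\Psi/\tau\le CS^3$.

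This proves the claim, as $S\ge\frac14$. Now $\|\nabla g\|\le C/S$. By (23), the pointwise Lipschitz constants of $x\mapsto\nabla_xF(g(x),x)$ and $x\mapsto S(g(x),x)$ are at most $CS$ and $CS^2$, respectively. That of their quotient $\nabla g$ is therefore at most $C$ at every point. Since $\Omega$ is convex, the gain is at most $C$.

*Step 4: consistency.* Let $B(x,\delta/\nu)\subseteq\Omega$, $t=g(x)$, $\|v\|=1$, and $c=c(x,v)$. Split the integral (20) at $s_1=t-\Lambda/2$ into a lower part $\Phi_1$ and an upper part $\Phi_2$. By the Cauchy–Schwarz inequality,
$$\|\nabla_x\Phi_1\|\le\sqrt6\,e^{-\Lambda/4}.$$

Put $A=\frac12e^{-\Lambda/2}d_{s_1}(x)^2$. The levels in $[t-\Lambda,s_1]$ give $\Phi_1\ge(1-e^{-\Lambda/2})A$. Hence $A\le6$ and $A\le\Phi_1+6e^{-\Lambda/2}$. In particular, $d_{s_1}(x)\le C$. For small $\nu$, this forces $s_1\ge m$ and $d_{s_1}(x)\le\delta/(2\nu)$.

Lemma 4, applied in the rescaled variables with parameter $1$ and $r=d_{s_1}(x)$, gives $\langle\nabla_x\Phi_2,v\rangle\le c\Phi_2+c_+A$. With (18) and $\|\nabla_xU\|\le\zeta$, we obtain
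$$\langle\nabla_xF,v\rangle\le c\Phi_2+c_+\Phi_1+2\zeta .\tag{24}$$

Suppose first that $c\ge-\eta$. By (21), the right side of (24) is at most $c_+\Phi+2\zeta\le c_+S+3\zeta$. Hence
$$\langle\nabla g,v\rangle\le c_++12\zeta\le c+2\eta.$$

Suppose next that $c<-\eta$. Then $\chi(x)=1$ and $W\ge1$, so $\partial_tU\le\zeta$. By (17), (18), and (22), $\Phi_1+\Psi\le\zeta$. Thus $S\le\Phi_2+2\zeta$, and the right side of (24) is at most $cS+4\zeta$. Hence
$$\langle\nabla g,v\rangle\le c+16\zeta\le c+2\eta.$$
Formula (1) completes the proof. □

**Theorem 10.** *(i) Let $f$ be Lipschitz and quasiconvex on a convex body in $R^n$, and let $\mu\beta(\mu)\to\infty$ as $\mu\downarrow0$. Then $f$ has a pseudoconvex, gradient-consistent smoothing function with error at most $\mu$ and gain at most $\beta(\mu)$ for all small $\mu$.*

*(ii) Conversely, if a quasiconvex, gradient-consistent smoothing function of $\max\{x,\min\{y,0\}\}$ on $[-1,1]^2$ has error at most $\mu$ and gain $\beta(\mu)$, then $\mu\beta(\mu)\to\infty$.*

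*Proof.* (i) By scaling, assume $L=1$. Let $C_k$ and $\nu_k$ be the constants of Proposition 9 for $\delta=\eta=1/k$, where $k\ge2$. For small $\mu$, let $k(\mu)$ be the largest $k\le1/\mu$ such that $\mu\le C_k\nu_k$ and $C_k^2\le\mu\beta(\mu)$. Every fixed $k$ is eventually admissible, so $k(\mu)\to\infty$.

Let $\tilde f(\cdot,\mu)$ be the function given by Proposition 9 for $k=k(\mu)$ and $\nu=\mu/C_k$. Its error is at most $\mu$ and its gain is at most $C_k^2/\mu\le\beta(\mu)$. It is gradient consistent by Section 2.1.

(ii) Fix $\rho\in(0,1/2]$. Near $(0,-\rho)$ the function equals $x$. Gradient consistency at this point gives (14) for all small $\mu$. Theorem 7, with $\kappa=\infty$ and $R=1$, yields
$$\liminf_{\mu\downarrow0}\mu\beta(\mu)\ge\frac{\ln(1/\rho)}{2000}.$$
Let $\rho\downarrow0$. □

The function in Theorem 10(ii) is quasiconvex but not pseudoconvex, and the pseudoconvex function in Corollary 8 depends on $\mu$. We do not settle whether each fixed pseudoconvex function admits gain $O(1/\mu)$ when no rate of consistency is required.

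## 5. Application to Neural Networks

*5.1. A Network with a Fixed Smoothing Parameter.* Let $\mathcal H=R^n$, and let $\mathcal F\subseteq\Omega$ be nonempty, closed, and convex. With $E_\nu$ from (6) and $\gamma=\nu/L^2$, consider
$$\dot x=-x+P_{\mathcal F}\big[x-\gamma\nabla E_\nu(x)\big],\qquad x(0)\in\mathcal F.\tag{25}$$
By Theorem 5(iii), the right-hand side is 4-Lipschitz on $\mathcal F$ for every $\nu$.

**Theorem 11.** *Let $0<\nu\le LD$, and let $\mu$ be given by (7). Then (25) has a unique global solution. It stays in $\mathcal F$, converges to a point, and satisfies*
$$f(x(t))\le\min_{\mathcal F}f+\mu\qquad\text{for all }t\ge3L^2D^2/\nu^2 .$$
*If $\mathcal F=\Omega$, the limit is an exact minimizer of $f$ over $\Omega$.*

*Proof.* We use the invariance and Lyapunov arguments of [1], together with the convexity of $G_\nu$. The right-hand side is locally Lipschitz on $R^n$. Variation of constants expresses $x(t)$ as an average of points of $\mathcal F$. So the solution is unique, stays in $\mathcal F$, and is global.

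By (4), $\langle\gamma\nabla E_\nu(x)+\dot x,\ \dot x+x-u\rangle\le0$ for all $u\in\mathcal F$. Taking $u=x$ shows that $E_\nu(x(t))$ is nonincreasing. Let $x^*$ minimize $E_\nu$ over $\mathcal F$, and put
$$\Delta=E_\nu(x)-E_\nu(x^*),\qquad V=\tfrac12\|x-x^*\|^2+\gamma\Delta .$$
Taking $u=x^*$ and using the convexity of $G_\nu$ gives
$$\dot V\le-\gamma\langle\nabla E_\nu(x),x-x^*\rangle\le-\gamma\nu\big(1-e^{-\Delta/\nu}\big).$$
Since $V(0)\le\frac32D^2$ and $\Delta$ is nonincreasing,
$$1-e^{-\Delta(t)/\nu}\le\frac{3L^2D^2}{2\nu^2t}.$$
Thus $\Delta(t)\to0$, and $\Delta(t)\le\nu$ for $t\ge3L^2D^2/\nu^2$. The stated bound follows from (8) and (11).

Any cluster point of $x(t)$ minimizes $E_\nu$ over $\mathcal F$. With that point as $x^*$, the nonincreasing function $V$ tends to zero, so $x(t)$ converges. The last assertion is Theorem 5(i). □

Up to logarithms, this time has the order $\mu^{-2}$ known for quasiconvex subgradient methods [19]. We do not claim a faster rate.

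*5.2. Explicit Evaluation.* Formula (6) requires distances to sublevel sets, which in general are as costly as the original minimization. For a maximum $f=\max_{i\le k}f_i$ of simple $L$-Lipschitz quasiconvex functions, this cost can be avoided. Let $G_{\nu,i}$ and $E_{\nu,i}$ be given by (6) for $f_i$, and put
$$E=\nu\ln\sum_{i=1}^kG_{\nu,i}.$$
The sum is convex, so $E$ is pseudoconvex. By (11), $f\le E\le f+\nu\ln(ka^2)$ on $\Omega$.

The gradient of $E$ is the average of the $\nabla E_{\nu,i}$ with weights proportional to $e^{E_{\nu,i}/\nu}$. Differentiating the weights contributes $1/\nu$ times the covariance of these gradients, so the gain is at most $3L^2/\nu$. The weights of inactive indices vanish as $\nu\downarrow0$. Hence $E$ is gradient consistent when the $f_i$ are continuously differentiable.

For example, suppose that each quality index of a process is modeled by a single Gaussian peak, and that the worst shortfall is to be minimized. Then
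$$f_i(x)=\psi_i(\|x-z_i\|),\qquad\psi_i(r)=b_i-c_ie^{-r^2/(2\sigma_i^2)},\quad c_i>0.$$
With $X=R^n$, the distances are $(\|x-z_i\|-\psi_i^{-1}(s))_+$. Each $G_{\nu,i}$ is then a scalar activation function of $\|x-z_i\|$, computed by one integral. General sums of Gaussians, such as the regression functions in [1], need not be quasiconvex. When they are not, Corollary 6 shows that they have no pseudoconvex, gradient-consistent smoothing.

## References

[1] Q. Li, Y. Liu, and L. Zhu, "Model building and optimization analysis of MDF continuous hot-pressing process by neural network," *Mathematical Problems in Engineering*, 2016.

[2] Q. Liu, Z. Guo, and J. Wang, "A one-layer recurrent neural network for constrained pseudoconvex optimization and its application for dynamic portfolio optimization," *Neural Networks*, vol. 26, pp. 99–109, 2012.

[3] W. Bian, L. Ma, S. Qin, and X. Xue, "Neural network for nonsmooth pseudoconvex optimization with general convex constraints," *Neural Networks*, vol. 101, pp. 1–14, 2018.

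[4] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bulletin de la Société Mathématique de France*, vol. 93, pp. 273–299, 1965.

[5] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, pp. 127–152, 2005.

[6] T. Samakhoana and B. Grimmer, "The optimal smoothings of sublinear functions and convex cones," arXiv:2508.06681, 2025.

[7] C. Chen and O. L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," *Computational Optimization and Applications*, vol. 5, pp. 97–138, 1996.

[8] X. Chen, "Smoothing methods for nonsmooth, nonconvex minimization," *Mathematical Programming*, vol. 134, pp. 71–99, 2012.

[9] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

[10] A. Khademi and F. Lara, "Weakly quasar-convex optimization," arXiv:2610.10927, 2026.

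[11] Y. Kannai, "Approximation of convex preferences," *Journal of Mathematical Economics*, vol. 1, pp. 101–106, 1974.

[12] A. Mas-Colell, "Continuous and smooth consumers: approximation theorems," *Journal of Economic Theory*, vol. 8, pp. 305–336, 1974.

[13] A. Daniilidis and D. Salas, "Steepest geometric descent for regularized quasiconvex functions," arXiv:2310.01364, 2023.

[14] Y. Park and Y. Kim, "Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions," arXiv:2611.24325, 2026.

[15] M. Avriel, "r-convex functions," *Mathematical Programming*, vol. 2, pp. 309–323, 1972.

[16] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[17] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Mathematical Programming*, vol. 13, pp. 14–22, 1977.

[18] J.-P. Penot and P. H. Quang, "Generalized convexity of functions and generalized monotonicity of set-valued maps," *Journal of Optimization Theory and Applications*, vol. 92, pp. 343–356, 1997.

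[19] K. C. Kiwiel, "Convergence and efficiency of subgradient methods for quasiconvex minimization," *Mathematical Programming*, vol. 90, pp. 1–25, 2001.
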